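# A CRITERION OF WELL-POSEDNESS FOR QUADRATIC MINIMIZATION ON THE INTERSECTION OF AN ELLIPSOID AND A POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary and sufficient conditions are given for Tikhonov well-posedness of minimizing $\|Au-f\|^2$ on a nonempty intersection of one ellipsoid $\|Bu-g\|\le R$ and a polyhedron in a real Hilbert space. The bounded operators $A$ and $B$ are arbitrary. For several ellipsoids and a polyhedron, a criterion is obtained under a closedness assumption which holds, for instance, when the solution set is nonempty and bounded. For a single centred ellipsoid we also characterize solvability for all $f$ and well-posedness for all $f$.

*AMS Subject Classification:* 49K40, 49J27, 90C20

*Key Words:* quadratic functional, ellipsoid, polyhedron, normal solvability, well-posedness

**1.** This paper is concerned with the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U, \tag{1}$$

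on an intersection of ellipsoids and a polyhedron:

$$U=\{u\in\Pi:\ \|B_iu-g_i\|\le R_i,\ i=1,\dots,m\}, \tag{2}$$

$$\Pi=\{u\in H:\ \langle c_j,u\rangle\le\beta_j,\ j=1,\dots,k\}. \tag{3}$$

The spaces $H,F,G_i$ are real Hilbert spaces, the operators $A:H\to F$ and $B_i:H\to G_i$ are linear and bounded, and $f\in F$, $g_i\in G_i$, $c_j\in H$, $\beta_j\in\mathbb R$, $R_i>0$. We allow $m=0$ and $k=0$, and always assume $U\ne\emptyset$. The case $m=1$, $k=0$, $g_1=0$ is called the *centred ellipsoid*.

Jaćimović, Krnić and Potapov [1, Theorem 4] proved that on a polyhedron the problem is well-posed in the sense of Tikhonov exactly when $A$ has closed range. For the centred ellipsoid they found a condition which is necessary for solvability for all $f$, and which is sufficient when both operators have closed ranges. Well-posedness on an ellipsoid and on a half-space was studied in [2], and on the intersection of two centred ellipsoids in [3]. Later existence theorems under quadratic constraints use Legendre forms or compact operators with closed range [4], or concern one indefinite constraint [5].

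Our main result, Theorem 3, extends the criterion of [1] to the intersection of a polyhedron with one ellipsoid, without any assumption on the operators or any constraint qualification. Its principal part is the case where the image of $\operatorname{Ker}A$ under the operator of the ellipsoid is not closed. There the answer involves a first-order and a second-order condition on finitely many cones. In a model case these reduce to a spectral condition with critical exponent $3/2$ (Corollary 2).

Theorem 2 treats any number of ellipsoids under a closedness assumption. Its closed-range arguments continue those of [1]–[3], and no priority is claimed for its special cases with one or two centred ellipsoids. Theorem 1 removes the closed-range assumptions from the existence criterion of [1].

We write $R(T)$ for the range of an operator $T$, and call $T$ *normally solvable* if $R(T)$ is closed. By $(T,S)$ we mean the operator $u\mapsto(Tu,Su)$. Put $B=(B_1,\dots,B_m)$ and $Cu=(\langle c_j,u\rangle)_{j=1}^k$. For $m=1$ we omit the index in $B_1,G_1,g_1,R_1$. The letter $\kappa$ denotes positive constants, and $d(u,V)$ is the distance from $u$ to $V$.

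Let $J_*$ be the infimum in (1), $U_*$ the solution set, and $y_*$ the point of $\overline{AU}$ nearest to $f$. Then $J_*=\|y_*-f\|^2$ and $J(u)\ge J_*+\|Au-y_*\|^2$ on $U$. Hence

$$U_*=\{u\in U:\ Au=y_*\},$$

and a sequence $u_n\in U$ is minimizing if and only if $Au_n\to y_*$. In particular, solutions exist for all $f$ if and only if $AU$ is closed.

We need two lemmas, both essentially known.

LEMMA 1. *Let $T$ and $S$ be bounded linear operators from $H$ into Hilbert spaces.*

(a) *Normal solvability of $T$ is equivalent to that of $T^*$, and to an estimate $d(u,\operatorname{Ker}T)\le\kappa\|Tu\|$. If it fails, there are unit vectors $p_n\perp\operatorname{Ker}T$ with $p_n\rightharpoonup0$ and $Tp_n\to0$.*

(b) *If $L$ is a closed subspace of finite codimension, then $TL$ is closed if and only if $R(T)$ is closed.*

(c) *If $(T,S)$ is normally solvable, then $S(\operatorname{Ker}T)$ is closed. The converse holds when $T$ is normally solvable.*

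*Proof.* Part (a) is standard; see [1, Lemmas 1 and 2].

In (b), $R(T)$ is the sum of $TL$ and a finite-dimensional space, which gives one implication. For the other, $L+\operatorname{Ker}T$ is closed, and $TL$ is the image of its intersection with $(\operatorname{Ker}T)^\perp$, where $T$ is bounded below.

The first assertion of (c) follows by intersecting the range of $(T,S)$ with the subspace of pairs $(0,z)$. For the converse, let $(Tu_n,Su_n)$ converge, and write $u_n=a_n+x_n$ with $a_n\perp\operatorname{Ker}T$, $x_n\in\operatorname{Ker}T$. Then $a_n\to a$ by (a), so $Sx_n\to Sx$ for some $x\in\operatorname{Ker}T$. The limit is $(T,S)(a+x)$. □

LEMMA 2. *Let $T$ be normally solvable and let $\Pi$ be a nonempty polyhedron. Then $T\Pi$ is closed, and there is $\kappa$ such that*

$$d(u,\Pi\cap T^{-1}y)\le\kappa\|Tu-y\|\qquad(u\in\Pi,\ y\in T\Pi).$$

*Proof.* Closedness is contained in [1, Theorem 3]. By Lemma 1(a), choose $u'$ with $Tu'=y$ and $\|u'-u\|\le\kappa_1\|Tu-y\|$. The system

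$$\langle c_j,x\rangle\le\beta_j-\langle c_j,u'\rangle\quad(j=1,\dots,k),\qquad x\in\operatorname{Ker}T,$$

is consistent, and $x=0$ violates it by at most $\|C\|\,\|u'-u\|$.

Hoffman's lemma [6] bounds the distance to the solution set of a consistent finite system of linear inequalities in a Euclidean space by the largest violation, times a constant independent of the right-hand sides. Apply it in the span of the projections of the $c_j$ onto $\operatorname{Ker}T$. It gives a solution $x$ with $\|x\|\le\kappa_2\|u'-u\|$, and $u'+x\in\Pi\cap T^{-1}y$. □

By translation, Lemma 2 also applies to a polyhedron in a closed affine subspace $u_0+L$, provided $T|_L$ is normally solvable. This is always so if $T|_L$ has finite rank.

We begin with existence. Put $Y=\{u\in H:\ Bu\perp B(\operatorname{Ker}A)\}$.

THEOREM 1. *On the centred ellipsoid, problem (1) is solvable for all $f\in F$ if and only if at least one of the following holds:*

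(i) *$R(A^*)\cap R(B^*)=\{0\}$ and $A$ is normally solvable;*

(ii) *$\operatorname{Ker}A+Y=H$ and $(A,B)Y$ is closed.*

The equality in (ii) is the compatibility of $B^*B$ and $\operatorname{Ker}A$, which governs the existence of abstract splines [7].

*Proof.* Let first $R(A^*)\cap R(B^*)=\{0\}$. If $\langle w,Au\rangle$ is bounded above on $U$, then $|\langle A^*w,u\rangle|\le\kappa\|Bu\|$ on $H$. Thus $A^*w\in R(B^*)$, and so $A^*w=0$. By separation, $\overline{AU}=\overline{R(A)}$. Consequently, if $AU$ is closed, then (i) holds. Conversely, under (i) the convex set $AU$ is dense in $R(A)$ and, by the open mapping theorem, has an interior point there. Hence $AU=R(A)$ is closed.

Assume (ii). If $u=x+v$ with $x\in\operatorname{Ker}A$ and $v\in Y$, then $Av=Au$ and $\|Bv\|\le\|Bu\|$. Therefore

$$AU=\{y:\ (y,z)\in(A,B)Y\text{ for some }z\text{ with }\|z\|\le R\}.$$

This set is closed, since the ball in $G$ is weakly compact.

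It remains to derive (ii) when $AU$ is closed and $R(A^*)\cap R(B^*)\neq\{0\}$. Let $M$ be the closure of the range of $(A,B)$, and put

$$M_0=\{z:\ (0,z)\in M\},\qquad M_1=\{(y,z)\in M:\ z\perp M_0\}.$$

Then $M=M_1\oplus(\{0\}\times M_0)$. Some element of $M_1$ has $z\ne0$. Indeed, otherwise $R(A)\times\{0\}\subseteq M$, and an equality $A^*v=B^*w$, which means $(v,-w)\perp M$, would force $A^*v=0$.

Take $(y,z)\in M_1$ with $\|z\|=R$, and $u_n$ with $(Au_n,Bu_n)\to(y,z)$. Since $Ru_n/\|Bu_n\|\in U$, we have $y=Au$ for some $u\in U$. Then $Bu-z\in M_0$, whence

$$R^2\ge\|Bu\|^2=R^2+\|Bu-z\|^2 .$$

Thus $(y,z)=(A,B)u$. Such elements span $M_1$, so $M_1$ lies in the range of $(A,B)$. As $B(\operatorname{Ker}A)\subseteq M_0$, it even lies in $(A,B)Y$.

For any $u\in H$, the $M_1$-component of $(A,B)u$ therefore equals $(A,B)v$ with $v\in Y$, and $u-v\in\operatorname{Ker}A$. So $\operatorname{Ker}A+Y=H$. If $u\in Y$, then $u-v\in Y\cap\operatorname{Ker}A\subseteq\operatorname{Ker}B$. Hence $(A,B)Y=M_1$ is closed. □

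**2.** We turn to well-posedness, first for an arbitrary number of ellipsoids.

*Definition* (as in [1]). Problem (1) is *well-posed* in the sense of Tikhonov if $U_*\neq\emptyset$ and $d(u_n,U_*)\to0$ for every minimizing sequence $u_n\in U$.

For a nonempty convex set $V\subseteq U$, let $I(V)$ be the set of indices $i$ such that $\|B_iu-g_i\|=R_i$ for all $u\in V$. Since the norm is strictly convex, $B_i$ is constant on $V$ for $i\in I(V)$. By averaging, $V$ contains a point at which the inequalities (2) are strict for all $i\notin I(V)$. A similar splitting of constraints is used in the theory of error bounds [8].

Put $H_0=\bigcap_{i\in I(U)}\operatorname{Ker}B_i$, with $H_0=H$ if $I(U)=\emptyset$, and

$$S=(A,B)|_{H_0},\qquad T=\big(A,(B_i)_{i\in I(U_*)}\big)\big|_{H_0}.$$

The operator $T$ is defined when $U_*\neq\emptyset$.

THEOREM 2. (a) *If $S$ is normally solvable, then $U_*\ne\emptyset$.*

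(b) *Let $U_*\neq\emptyset$. Then $d(u_n,U_*)\to0$ for all bounded minimizing sequences if and only if $T$ is normally solvable.*

(c) *Let $U_*\ne\emptyset$ and let $B(\operatorname{Ker}T)$ be closed. Then the problem is well-posed if and only if $T$ is normally solvable. The set $B(\operatorname{Ker}T)$ is closed whenever $U_*$ is bounded, or $I(U_*)=\{1,\dots,m\}$, or $S$ is normally solvable.*

For $m=0$ we have $S=T=A$, and this is Theorem 4 of [1].

*Proof.* Choose $u^0\in U$ satisfying (2) strictly for $i\notin I(U)$, and put $\Pi_1=\Pi\cap(u^0+H_0)$. Then $U\subseteq\Pi_1$.

(a) By Lemma 2, the convex set $(A,B)\Pi_1$ is closed, hence weakly closed. For a minimizing sequence, $(A,B)u_n$ is bounded. A subsequence converges weakly to $(A,B)u$ for some $u\in\Pi_1$, and then $u\in U_*$.

In the rest of the proof, $u_*\in U_*$ satisfies (2) strictly for $i\notin I(U_*)$, and $\sigma>0$ is a lower bound for the slacks in the strict inequalities just chosen at $u^0$ and $u_*$. Note that $U_*\subseteq u_*+\operatorname{Ker}T$.

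(b) Suppose that $T$ is not normally solvable. We adapt the perturbation used in [1]. By Lemma 1(b), the restriction of $T$ to $L=H_0\cap\operatorname{Ker}C$ is not normally solvable. So there are unit vectors $p_n\in L$, orthogonal to $L\cap\operatorname{Ker}T$, with $p_n\rightharpoonup0$ and $Tp_n\to0$. Since $L\cap\operatorname{Ker}T$ has finite codimension in $\operatorname{Ker}T$, we have $d(p_n,\operatorname{Ker}T)\to1$.

Fix $\tau>0$ with $\tau\|B\|\le\sigma$, and for large $n$ put

$$u_n=(1-t_n)(u_*+\tau p_n)+t_nu^0,\qquad t_n=\tau\|Tp_n\|/\sigma .$$

Then $u_n\in\Pi$. If $i\in I(U)$ or $i\notin I(U_*)$, both $u_*+\tau p_n$ and $u^0$ satisfy the $i$-th constraint. For the remaining $i$,

$$\|B_iu_n-g_i\|\le R_i+\tau\|Tp_n\|-t_n\sigma=R_i .$$

Thus $(u_n)$ is a bounded minimizing sequence, while $\liminf d(u_n,U_*)\ge\tau$.

Now let $T$ be normally solvable and let $(u_n)$ be a bounded minimizing sequence. Its weak cluster points lie in $U_*$. Hence, for $i\in I(U_*)$, the vectors $B_iu_n-g_i$ converge weakly to $B_iu_*-g_i$. Their norms do not exceed the norm $R_i$ of the limit, so they converge strongly. Therefore

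$$T(u_n-u_*)\to0. \tag{4}$$

By (4) and Lemma 2, there are $v_n$ such that

$$v_n\in\Pi_1,\qquad T(v_n-u_*)=0,\qquad v_n-u_n\to0. \tag{5}$$

They satisfy the constraints with $i\in I(U_*)$, and violate the others by at most $o(1)$. Hence $(1-t_n)v_n+t_nu_*\in U_*$ for suitable $t_n\to0$. As $(v_n)$ is bounded, $d(u_n,U_*)\to0$.

(c) Necessity follows from (b). Let $T$ be normally solvable. By Lemma 1(c), so is $(T,B|_{H_0})$, and hence so is $S$.

Take any minimizing sequence $(u_n)$. Since $S(u_n-u_*)$ is bounded, Lemma 2 gives a bounded sequence $b_n\in\Pi_1$ with $S(b_n-u_n)=0$. It is also minimizing. So (4) holds for $b_n$, hence for $u_n$, and we again obtain (5).

Once more by Lemma 2, there are $a_n\in\Pi_1$ with $S(a_n-u_*)=0$ and $a_n-v_n$ bounded. Then $(1-t_n)v_n+t_na_n\in U_*$ for suitable $t_n\to0$. Thus $d(u_n,U_*)\to0$.

Finally, if $x\in\operatorname{Ker}T\cap\operatorname{Ker}C$ and $\|Bx\|\le\sigma$, then $u_*+x\in U_*$. So for bounded $U_*$ the operator $B$ is bounded below on $\operatorname{Ker}T\cap\operatorname{Ker}C$, and Lemma 1(b) shows that $B(\operatorname{Ker}T)$ is closed. If $I(U_*)=\{1,\dots,m\}$, then $B(\operatorname{Ker}T)=\{0\}$. If $S$ is normally solvable, apply Lemma 1(c) to $(T,B|_{H_0})$. □

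Theorem 2 does not decide well-posedness when $T$ is normally solvable but $B(\operatorname{Ker}T)$ is not closed. We now settle this case for $m=1$. For $m\ge2$ it is not settled here.

**3.** From now on $m=1$. A point $u\in U$ is called *strictly feasible* if $\|Bu-g\|<R$.

Put $N=\operatorname{Ker}A\cap\operatorname{Ker}C$. Let $P$ be the orthogonal projector of $G$ onto $\overline{BN}$, let $Q=I-P$, and put

$$\varphi(u)=\|Q(Bu-g)\|^2,\qquad \Pi_*=\{u\in\Pi:\ Au=y_*\}.$$

Both $\varphi$ and $\Pi_*$ are invariant under translations by elements of $N$, and

$$\|Bu-g\|^2=\varphi(u)+\|P(Bu-g)\|^2 .$$

Suppose that $U_*$ contains a strictly feasible point. The operator $QB$ has finite rank on $\operatorname{Ker}A$. By Lemma 2, the convex set $Q(B\Pi_*-g)$ is closed. Let $e$ be its element of least norm; then $\|e\|<R$. Define

$$\Pi_0=\{a\in\Pi_*:\ Q(Ba-g)=e\},$$

and, for $a\in\Pi_0$, the cones

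$$\Gamma_a=\{h\in H:\ \langle c_j,h\rangle\le0\text{ whenever }\langle c_j,a\rangle=\beta_j\},\qquad K_a=\{h\in\Gamma_a:\ \langle e,Bh\rangle=0\}.$$

Only finitely many different cones occur. We have

$$\varphi(a+h)=\|e\|^2+2\langle e,Bh\rangle+\|QBh\|^2. \tag{6}$$

Consider the following conditions at a point $a\in\Pi_0$:

(iii) $\langle e,Bh\rangle\ge0$ for all $h\in\Gamma_a$;

(iv) for every $\varepsilon>0$ there is $\delta>0$ such that, for each $h\in K_a$ with $\|h\|\le\delta$, some $d\in K_a\cap\operatorname{Ker}A$ with $\|d\|\le\varepsilon$ satisfies

$$\|PB(h-d)\|\le\|QBh\|^2-\|QBd\|^2. \tag{7}$$

The left side of (7) is homogeneous of degree one in $(h,d)$, and the right side of degree two. Replacing $(h,d)$ by $(sh,sd)$, $s>0$, we see that *condition (iv) is unchanged if the right side of (7) is multiplied by any fixed positive constant.*

The next lemma shows that, in a well-posed problem with $BN$ not closed, one small translation carries the whole section $U\cap(u+N)$ into $U_*$. Put $\rho(u)=\sqrt{R^2-\varphi(u)}$ when $\varphi(u)\le R^2$.

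LEMMA 3. *Let the problem be well-posed and let $BN$ be non-closed. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $u\in\Pi$, $\|Au-y_*\|\le\delta$ and $\varphi(u)<R^2$, then there is $v\in\Pi_*$ with $\|v-u\|\le\varepsilon$, $\varphi(v)\le R^2$ and*

$$\|PB(u-v)\|\le\rho(v)-\rho(u).$$

*Proof.* Choose $\delta$ so that $d(u',U_*)\le\varepsilon$ whenever $u'\in U$ and $\|Au'-y_*\|\le\delta$. Fix $u$ as in the statement. The set

$$V=\{v\in\Pi_*:\ \|v-u\|\le\varepsilon,\ \varphi(v)\le R^2\}$$

is convex and weakly compact.

The points $z=P(B(u+x)-g)$, $x\in N$, are dense in $R(P)$. If such a point has $\|z\|\le\rho(u)$, then $u+x\in U$. So there is $v'\in U_*$ with $\|v'-u-x\|\le\varepsilon$. For $v=v'-x$ we get

$$v\in V,\qquad\|z+PB(v-u)\|=\|P(Bv'-g)\|\le\rho(v). \tag{8}$$

In particular, $V\ne\emptyset$. For $v\in V$ and $w\in R(P)$ define

$$\Phi(v,w)=\langle w,B(v-u)\rangle+\rho(u)-\rho(v),\qquad\psi(w)=\min_{v\in V}\Phi(v,w).$$

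The function $\Phi$ is convex and continuous in $v$, and affine and continuous in $w$. If $\|w\|=1$, then (8) gives $\psi(w)\le\rho(u)-\langle w,z\rangle$. Letting $z\to\rho(u)w$ from inside the ball of radius $\rho(u)$, we find that $\psi\le0$ on the unit sphere of $R(P)$.

We extend this inequality to the unit ball. The operator $B|_N:N\to R(P)$ is not normally solvable. Lemma 1(a), applied to its adjoint, gives unit vectors $w_n\in R(P)$ such that $w_n\rightharpoonup0$ and $\langle w_n,Bx\rangle\to0$ uniformly on bounded subsets of $N$. The bounded set $V-u$ lies in the sum of $N$ and a finite-dimensional space. Therefore

$$\sup_{v\in V}|\langle w_n,B(v-u)\rangle|\to0 .$$

Given $w\in R(P)$ with $\|w\|\le1$, choose $t_n\in[0,2]$ with $\|w+t_nw_n\|=1$. Then $\psi(w)\le\psi(w+t_nw_n)+o(1)$, so $\psi(w)\le0$.

The minimax theorem [9] applies to a function on a product of compact convex sets which is convex and lower semicontinuous in one variable, and concave and upper semicontinuous in the other. Using the weak topologies, we obtain

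$$\min_{v\in V}\big(\|PB(v-u)\|+\rho(u)-\rho(v)\big)=\max_{w\in R(P),\ \|w\|\le1}\psi(w)\le0 .\qquad\square$$

THEOREM 3. *Let $U=\{u\in\Pi:\ \|Bu-g\|\le R\}$ be nonempty, where $A$ and $B$ are arbitrary bounded operators, and let $f\in F$.*

(a) *If $U$ has no strictly feasible point, the problem is well-posed if and only if $A(\operatorname{Ker}B)$ is closed.*

(b) *If $U$ has a strictly feasible point but $U_*$ has none (possibly $U_*=\emptyset$), the problem is well-posed if and only if $(A,B)$ is normally solvable.*

(c) *If $U_*$ has a strictly feasible point, the problem is well-posed if and only if $A$ is normally solvable and either $B(\operatorname{Ker}A)$ is closed, or (iii) and (iv) hold at every $a\in\Pi_0$.*

*Proof.* In case (a) we have $H_0=\operatorname{Ker}B$, and in case (b) we have $H_0=H$. In both cases $T=S$ whenever $U_*\neq\emptyset$, so the assertions follow from Theorem 2.

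In case (c), $H_0=H$ and $T=A$. By Theorem 2, we may assume that $A$ is normally solvable and $B(\operatorname{Ker}A)$ is not closed. Then $BN$ is not closed, by Lemma 1(b). We must show that well-posedness is equivalent to (iii) and (iv).

*Necessity.* Fix $a\in\Pi_0$ and $\varepsilon>0$. For sufficiently small $h\in\Gamma_a$, the point $u=a+h$ satisfies the hypotheses of Lemma 3, and $\rho(u)\ge\rho(a)/2>0$. Write the point supplied by the lemma as $v=a+d_0$. Then $d_0\in\Gamma_a\cap\operatorname{Ker}A$ and $\|d_0\|\le\varepsilon+\|h\|$. Since $\rho(v)^2-\rho(u)^2=\varphi(u)-\varphi(v)$, we get

$$\|PB(h-d_0)\|\le\theta_0\,\big(\varphi(u)-\varphi(v)\big),\qquad\theta_0=2/\rho(a). \tag{9}$$

In particular, $\varphi(a+h)\ge\varphi(v)\ge\|e\|^2$ for all small $h\in\Gamma_a$. By (6), this proves (iii).

Now let $h\in K_a$, and put $s=\langle e,Bd_0\rangle\ge0$. Apply Lemma 2 to the cone $\Gamma_a\cap\operatorname{Ker}A$ and the functional $\langle e,B\,\cdot\,\rangle$. It gives $d\in K_a\cap\operatorname{Ker}A$ with $\|d-d_0\|\le\kappa s$, where $\kappa$ does not depend on $h$ or $\varepsilon$. Thus

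$$\|d\|\le(1+\kappa\|B\|\,\|e\|)(\varepsilon+\|h\|).$$

If $\varepsilon$ and $\|h\|$ are small enough, then

$$\|QBd\|^2-\|QBd_0\|^2\le\kappa s\|B\|^2(\|d\|+\|d_0\|)\le s .$$

By (6), $\varphi(u)-\varphi(v)=\|QBh\|^2-\|QBd_0\|^2-2s$. Therefore

$$\|QBh\|^2-\|QBd\|^2\ge\big(\varphi(u)-\varphi(v)\big)+s,$$

and both terms on the right are nonnegative. Together with (9), this yields

$$\|PB(h-d)\|\le(\theta_0+\kappa\|B\|)\big(\|QBh\|^2-\|QBd\|^2\big).$$

The constant factor is immaterial, so (iv) holds.

*Sufficiency.* We use the following observation. For every finite-dimensional subspace $Z\subseteq H$ and every $\gamma>0$, there is a linear map $X:Z\to H$ such that

$$Xz-z\in N,\qquad\|PBXz\|\le\gamma\|z\|\qquad(z\in Z). \tag{10}$$

It suffices to define $X$ on a basis of $Z$, using the density of $BN$ in $R(P)$.

It is enough to show that every minimizing sequence $(u_n)$ has a subsequence along which $d(u_n,U_*)\to0$. By Lemma 2, there are $v_n\in\Pi_*$ with $v_n-u_n\to0$. In particular, $\|Bv_n-g\|\le R+o(1)$. Passing to a subsequence, assume that $\varphi(v_n)\to\|e\|^2+\eta$, where $\eta\ge0$. Lemma 2, applied to $QB$ on $\Pi_*$, and the minimality of $e$ give $a_n\in\Pi_0$ with

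$$\|a_n-v_n\|^2\le\kappa\|Q(Bv_n-g)-e\|^2\le\kappa\big(\varphi(v_n)-\|e\|^2\big). \tag{11}$$

First let $\eta>0$. Let $Z$ be the orthogonal complement of $N$ in $\operatorname{Ker}A$, and let $z_n$ be the projection of $a_n-v_n$ onto $Z$. By (11), the sequence $(z_n)$ is bounded. With $X$ from (10), put $b_n=v_n+Xz_n$. Then $b_n\in a_n+N\subseteq\Pi_0$, and

$$\|Bb_n-g\|^2\le\|e\|^2+\big(\|P(Bv_n-g)\|+\gamma\|z_n\|\big)^2 .$$

Here $\limsup\|P(Bv_n-g)\|^2\le R^2-\|e\|^2-\eta$. Fixing $\gamma$ small enough, we get $\|Bb_n-g\|^2\le R^2-\eta/2$ for large $n$. Hence $(1-t_n)v_n+t_nb_n\in U_*$ for suitable $t_n\to0$. Since $b_n-v_n$ is bounded, $d(u_n,U_*)\to0$.

Now let $\eta=0$, so that $u_n-a_n\to0$ by (11). Pass to a subsequence along which each slack $\beta_j-\langle c_j,a_n\rangle$ either tends to zero (for $j\in\Lambda$, say) or stays bounded away from zero. The operator

$$u\mapsto\big(QBu,(\langle c_j,u\rangle)_{j\in\Lambda}\big)$$

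has finite rank on $\operatorname{Ker}A$, and its values at $a_n$ tend to $(e+Qg,(\beta_j)_{j\in\Lambda})$. By Lemma 2, this limit belongs to the image of $\Pi_*$, and we may move $a_n$ by $o(1)$ within $\Pi_0$ so that all constraints with $j\in\Lambda$ become active. For large $n$ the other slacks remain bounded away from zero. Thus $\Gamma=\Gamma_{a_n}$ and $K=K_{a_n}$ do not depend on $n$.

Put $h_n=u_n-a_n$. Then $h_n\in\Gamma$ and $h_n\to0$. By (iii), $s_n=\langle e,Bh_n\rangle\ge0$, and $s_n\to0$. Lemma 2 gives $z_n$ with

$$h_n+z_n\in K,\qquad\|z_n\|\le\kappa s_n .$$

Membership in $K$ depends only on the projection onto $Z=\operatorname{span}\{c_1,\dots,c_k,B^*e\}$. So we may take $z_n\in Z$. Also $Z\perp N$, whence $K+N=K$.

Let $\theta=1/(2R+1)$, take $X$ from (10) with $\gamma=\theta/\kappa$, and put $h_n'=h_n+Xz_n$. Then $h_n'\in K$ and $h'_n\to0$. Moreover, $QB(h_n'-h_n)=QBz_n=O(s_n)$. Hence, for large $n$,

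$$\|PB(h_n'-h_n)\|\le\theta s_n,\qquad\|QBh_n'\|^2\le\|QBh_n\|^2+s_n .$$

By (iv), with the factor $\theta$, there are $d_n\in K\cap\operatorname{Ker}A$ such that $d_n\to0$ and, for large $n$,

$$\|PB(h_n'-d_n)\|\le\theta\big(\|QBh_n'\|^2-\|QBd_n\|^2\big).$$

Put $b_n=a_n+d_n$. Then $b_n-u_n\to0$, and $b_n\in\Pi_*$ for large $n$. The last three inequalities and (6) give

$$\pi_n:=\|PB(u_n-b_n)\|\le\theta\big(2s_n+\|QBh_n\|^2-\|QBd_n\|^2\big)=\theta\big(\varphi(u_n)-\varphi(b_n)\big).$$

Since $\pi_n\le1$ for large $n$,

$$\begin{aligned}\|Bb_n-g\|^2&\le\varphi(b_n)+\big(\|P(Bu_n-g)\|+\pi_n\big)^2\\&\le\|Bu_n-g\|^2-\big(\varphi(u_n)-\varphi(b_n)\big)+(2R+1)\pi_n\le R^2 .\end{aligned}$$

Thus $b_n\in U_*$, and $d(u_n,U_*)\to0$. □

On the centred ellipsoid the conditions simplify. Here $N=\operatorname{Ker}A$, $\Gamma_a=H$ and $e=QBu_*$ for any solution $u_*$. Condition (iii) says that $B^*e=0$. Since $\|e\|^2=\langle e,Bu_*\rangle$, this means $QBu_*=0$. In that case (iv) becomes:

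(v) for every $\varepsilon>0$ there is $\delta>0$ such that, whenever $\|h\|\le\delta$, some $d\in\operatorname{Ker}A$ with $\|d\|\le\varepsilon$ satisfies $\|PBh-Bd\|\le\|QBh\|^2$.

COROLLARY 1. *On the centred ellipsoid, the problem is well-posed for all $f\in F$ if and only if $A$ is normally solvable and either $B(\operatorname{Ker}A)$ is closed or $\operatorname{Ker}A+\operatorname{Ker}B=H$.*

*Proof.* Assume well-posedness for all $f$. Taking $f=0$ in Theorem 3(c), we see that $A$ is normally solvable. Suppose that $B(\operatorname{Ker}A)$ is not closed. Any $u$ with $\|Bu\|<R$ is a strictly feasible solution for $f=Au$, so $QBu=0$ by (iii). Hence $QB=0$. Now (v) says that every small $h$ has $Bh=Bd$ for some $d\in\operatorname{Ker}A$. Thus $\operatorname{Ker}A+\operatorname{Ker}B=H$.

Conversely, let $A$ be normally solvable. If $B(\operatorname{Ker}A)$ is closed, then $(A,B)$ is normally solvable by Lemma 1(c), and Theorem 3(b), (c) applies. If $\operatorname{Ker}A+\operatorname{Ker}B=H$, then $A(\operatorname{Ker}B)=R(A)$, so for every $f$ there is a solution in $\operatorname{Ker}B$. Also $QB=0$, which gives (iii). By the open mapping theorem, every $h$ has $Bh=Bd$ for some $d\in\operatorname{Ker}A$ with $\|d\|\le\kappa\|h\|$. This gives (v), and Theorem 3(c) applies. □

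For an individual $f$, condition (v) can amount to a precise degree of smoothness.

COROLLARY 2. *Let $G=H$, and let $B$ be self-adjoint, positive, injective and not normally solvable. Let $E_t$ be its spectral projector for the interval $(0,t]$. If $A$ has finite rank, then the problem with $f=0$ on the centred ellipsoid is well-posed if and only if*

$$\|E_tA^*\|=o(t^{3/2})\quad\text{as }t\to0. \tag{12}$$

*Proof.* By Lemma 1(b), $B(\operatorname{Ker}A)$ is not closed. Since $0$ is a strictly feasible solution, well-posedness is equivalent to (v). The space

$$W=R(Q)=\{w:\ Bw\in R(A^*)\}$$

is finite-dimensional, and $\operatorname{Ker}QB=(BW)^\perp$. As $R(B)$ is dense, $QB$ has a linear right inverse $D:W\to H$.

Call $w\in H$ *regular* if there are vectors $x_s$ with

$$\|Bx_s-w\|=O(s),\qquad\|x_s\|=o(1/s)\qquad(s\to0).$$

We show that (v) and (12) are each equivalent to

$$BW=R(A^*),\ \text{ and every }w\in W\text{ is regular.} \tag{13}$$

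Assume (v). If $QBh=0$, then $Bh\in B(\operatorname{Ker}A)$, so $h\in\operatorname{Ker}A$. Thus $\operatorname{Ker}QB=\operatorname{Ker}A$, that is, $BW=R(A^*)$. For $w\in W$, apply (v) to $h=sDw$ to obtain $d_s\to0$. Then $x_s=Dw-d_s/s$ satisfies $\|x_s\|=o(1/s)$ and $\|Bx_s-w\|\le s\|w\|^2$. So (13) holds.

Assume (13). Using a basis of $W$, we get linear maps $X_s:W\to H$ with $\|X_s\|=o(1/s)$ and $\|BX_sw-w\|\le\kappa s\|w\|$ for small $s$. Replacing $X_s$ by $X_s+D(I-QBX_s)$ and enlarging $\kappa$, we may assume $QBX_s=I$ on $W$. Given a small $h$, put $w=QBh$, $s=\|w\|$ and $d=h-X_sw$ (with $d=h$ if $w=0$). Then $d\in\operatorname{Ker}QB=\operatorname{Ker}A$, $d\to0$ as $h\to0$, and $\|PBh-Bd\|\le\kappa\|QBh\|^2$. This proves (v).

The rest is a standard comparison of spectral decay and approximation rates, as in converse theorems of regularization theory [10]. If $w$ is regular, then $\|E_tw\|\le\kappa s+t\|x_s\|$ for small $s$. Taking $s=\eta\sqrt t$ with arbitrary $\eta>0$, we get $\|E_tw\|=o(\sqrt t)$, and so $\|E_tBw\|=o(t^{3/2})$.

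Conversely, let $\|E_tc\|=o(t^{3/2})$. Then

$$\int_{(0,t]}\lambda^{-2}\,d\|E_\lambda c\|^2\le\sum_{j\ge0}(2^{-j-1}t)^{-2}\|E_{2^{-j}t}\,c\|^2=o(t).$$

Hence $c=Bw$, where $\omega(t)=\|E_tw\|^2/t$ is bounded on $(0,\infty)$ and tends to zero as $t\to0$. For $t=s^2$, put $x_s=B^{-1}(I-E_t)w$. Then $\|Bx_s-w\|=o(s)$ and, by dominated convergence,

$$\|x_s\|^2\le\sum_{j\ge0}(2^jt)^{-2}\|E_{2^{j+1}t}\,w\|^2=\frac2t\sum_{j\ge0}2^{-j}\omega(2^{j+1}t)=o(s^{-2}).$$

So $w$ is regular. Since $R(A^*)$ is finite-dimensional and $B$ is injective, (12) is equivalent to (13). □

*Example.* In $l_2$, for $\alpha>1/2$, consider the problem

$$\Big(\sum_{n\ge1}n^{-\alpha}u_n\Big)^2\to\inf,\qquad\sum_{n\ge1}\frac{u_n^2}{n^2}\le1 .$$

Here $\|E_tA^*\|^2=\sum_{n\ge1/t}n^{-2\alpha}$ has order $t^{2\alpha-1}$. By Corollary 2, the problem is well-posed exactly when $\alpha>2$.

For every $\alpha$, the sets $R(A)$, $A(\operatorname{Ker}B)$ and $\operatorname{Ker}A+\operatorname{Ker}B$ are closed, while $R(B)$, $B(\operatorname{Ker}A)$ and the range of $(A,B)$ are not. Thus no criterion stated only in terms of closedness of these sets can replace condition (iv) in Theorem 3.
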